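\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Fixed-Step Asynchronous Optimization with Local Constraints:\\ Some Node Must Send $M-1$ Vectors}
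\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ agents, each with a private convex objective and a private constraint set. Fixed-step methods such as ASY-DAGP aim to solve this problem exactly while every agent works at its own pace and sends a few vectors per iteration. We prove that this goal cannot be reached. Take any method in which each agent repeats a fixed linear update with one projection and any number of gradients, and which solves one-dimensional linear programs when run synchronously. If every agent sends fewer than $M-1$ vectors per iteration, the method diverges exponentially on a consistent linear system in three unknowns. The schedule that causes this has no delays and is synchronous in all but an arbitrarily small fraction of rounds. The result holds for every graph, every step size and every finite amount of memory, and it extends to methods that react to the timing of nearby agents. The threshold is sharp: a coordinator that sends $M-1$ vectors converges at rate $O(1/K)$ under bounded asynchrony. The proof rests on two identities that every stable method must satisfy. One of them shows that DAGP and ASY-DAGP fail on balanced directed graphs even without asynchrony.
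\end{abstract}

\section{Introduction}

Let $M$ agents be the nodes of a directed graph $\cG=(\cV,\mathcal E)$. Node $v$ alone knows a function $f^v$ and a set $S^v$, and together the nodes must solve
\begin{equation}\tag{P}\label{P}
\min_{x\in\R^m}\ \frac1M\sum_{v=1}^M f^v(x)\qquad\text{s.t.}\quad x\in\bigcap_{v=1}^M S^v .
\end{equation}
A synchronous method makes every node wait for the slowest one. An asynchronous method lets each node iterate on the last messages it has received. \citet{SP24} ask for an asynchronous method for \eqref{P} that is exact, uses a fixed step size and needs no strong convexity. They propose ASY-DAGP, in which each node broadcasts two vectors per iteration. Their guarantee is conditional on a spectral hypothesis and on a small \emph{delay response}.

It is natural to expect that this method, or a variant of it, converges under bounded asynchrony once its step size is small enough. That is the classical behavior of gradient methods \citep{BT89}, and it persists for gradient tracking on directed graphs \citep{TSS20}. We show that with private constraints it fails for every method of this type.

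\textbf{Theoretical contribution:}
We prove that in an exact fixed-step method that tolerates even the mildest variation in speeds, some node must send at least $M-1$ vectors per iteration (Theorem~\ref{thm:main}). On undirected graphs two vectors suffice synchronously, so asynchrony raises the load of the busiest node from a constant to the load of a central server. A method that adapts its coefficients to recent timing can keep its messages short only if the pauses of some node are observed by a constant fraction of the network. To our knowledge, this is the first impossibility theorem for this class of methods. Earlier counterexamples concern particular algorithms, and earlier lower bounds concern running time or total memory.

The mechanism is as follows. On nearly parallel constraints, the solution estimate and the $M-1$ independent multipliers form a slow, almost undamped oscillator. Changes of speed pump this oscillator unless the estimate and all the multipliers advance by one common clock. A node that sends few vectors can hold back only a few multipliers, so its pause cannot affect the common clock at all. Yet the clock stops when all nodes pause.

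\textbf{Algorithmic contribution:}
We show that $M-1$ is the exact threshold. A delayed version of the splitting of \citet{DY17}, with all multipliers kept at one node, attains it. Its optimality and consensus gaps are $O(1/K)$ under bounded delays, losses and speed differences (Theorem~\ref{thm:upper}).

\textbf{Paper organization:}
Section~\ref{sec:method} defines the class of methods. Section~\ref{sec:results} states the results and Section~\ref{sec:outline} reduces the main theorem to two propositions. Section~\ref{sec:dagp} treats ASY-DAGP and Section~\ref{sec:related} discusses earlier work. The remaining proofs are in the supplementary material.

\section{Methodology}\label{sec:method}

\subsection{Problem setup}
We work under the following assumptions.
\begin{enumerate}
\item Each $f^v$ is convex and $L$-smooth. Each $S^v$ is closed and convex.
\item There are a feasible $x^*$ and normal vectors $n^v\in\partial I_{S^v}(x^*)$ with
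\begin{equation}\label{eq:kkt}
\textstyle\sum_v\big(n^v+\nabla f^v(x^*)\big)=0 .
\end{equation}
\item The graph $\cG$ is strongly connected and $M\ge3$.
\item Time is divided into rounds $k=0,1,\dots$, which the nodes cannot observe. In round $k$ the nodes of a set $\cA_k\subseteq\cV$ complete an iteration, and the others are \emph{idle}. A message is readable from the next round until its sender replaces it.
\end{enumerate}
The sequence $(\cA_k)$ is the \emph{schedule}. A round is \emph{synchronous} if $\cA_k=\cV$. A schedule is \emph{$P$-sparse} if any two non-synchronous rounds are separated by at least $P$ synchronous ones. The lower bound needs no other form of asynchrony. The upper bound also allows delays and losses.

\subsection{Fixed-step methods}\label{sec:class}
Each node $v$ stores finitely many vectors of $\R^m$. It \emph{publishes} $r_v$ fixed linear combinations of them, which are all the vectors it sends. A vector broadcast to several neighbors counts once. In an iteration the node reads the vectors published by its in-neighbors, evaluates any number of gradients and one projection
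\[
x^v=\mathrm P_{S^v}(q^v),\qquad\text{with residual } u^v=q^v-x^v,
\]
and overwrites its stored vectors. Every oracle argument and every new stored vector is a linear combination of the vectors stored, read or computed so far. The scalar coefficients may differ between nodes. They may depend in any way on $\cG$, on $L$ and on a bound for the asynchrony, but not on the instance or on $m$.

Stack all stored vectors as the rows of the \emph{state} $\Psi\in\R^{n\times m}$. For linear objectives $f^v(x)=\ip{d^v}{x}$, a round has the form
\begin{equation}\label{eq:round}
q=C\Psi+Dd,\qquad u=q-x,\qquad \Psi^+=A\Psi+Bu+Ed .
\end{equation}

The method is \emph{timing-blind} if an active node always uses the same coefficients and an idle node keeps its state.

We also allow methods that react to timing, for example by counting the messages in a buffer. Each node $v$ then observes a set $\cO^v\ni v$ of nodes and has a timing memory of length $\ell\ge0$. If $\cA_k\cap\cO^v=\emptyset$, node $v$ keeps its state, and we define its unused $q^v$ by the synchronous formula. Otherwise its coefficients are an arbitrary function of the last $\ell+1$ nonempty sets among $\cA_j\cap\cO^v$, $j\le k$, where $\cA_j=\cV$ for $j<0$. We require \emph{consistency}: if the synchronous round fixes a state on some instance, then every round fixes that state and produces the same $q$. Timing-blind methods are the case $\cO^v=\{v\}$, $\ell=0$, and they are automatically consistent.

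A method may maintain conservation laws. We therefore fix a subspace $\cX\subseteq\R^n$ that is invariant under $A$ and contains the ranges of $B$ and $E$, in every round. A state is \emph{admissible} if its columns lie in $\cX$. The choice $\cX=\R^n$ is always allowed.

\subsection{A coordinated algorithm}
Algorithm~\ref{alg} is timing-blind. If node~1 is linked in both directions to all other nodes, then $r_1=M-1$ and $r_v=2$ for $v\ne1$. On a general graph, nodes relay the last copies they have received along an out-tree and an in-tree rooted at node~1, and then $r_v\le3(M-1)$.

\begin{algorithm}[h]
\caption{Coordinated three-operator splitting.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE step size $\mu$ and relaxation $\beta$. Node 1 stores $z^1,\dots,z^M$.
\STATE In each of its iterations, node $v$ takes the last $z^v$ it has received and computes
\[
x^v=\mathrm P_{S^v}(z^v),\qquad t^v=2x^v-z^v-\mu\nabla f^v(x^v).
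\]
\STATE If $v\ne1$, it sends the pair $(x^v,t^v)$ to node 1.
\STATE If $v=1$, it uses the last pair from every node to set, for all $w$,
\[
z^w\leftarrow z^w+\beta\Big(\frac1M\sum_{i=1}^M t^i-x^w\Big),
\]
and sends $z^w$ to each node $w\ne1$.
\end{algorithmic}
\end{algorithm}

\section{Divergence and convergence guarantees}\label{sec:results}

The lower bound asks little of a method in the synchronous case.

\begin{definition}[Exact method]
A method is \emph{exact} if the following holds under the synchronous schedule. For every instance with $m=1$, linear $f^v$ and a solution of \eqref{eq:kkt}, and from every admissible state, the state converges and all $x^v_k$ converge to a common solution.
\end{definition}

\begin{definition}[Load]
Let $\cU^w=\{v: w\in\cO^v\}$ be the set of nodes that observe $w$. Let $r(\cU^w)$ be the number of vectors published in $\cU^w$ and read outside it. Then
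\[
\load(w)=|\cU^w|-1+(\ell+1)\,r(\cU^w).
\]
For a timing-blind method, $\load(w)\le r_w$.
\end{definition}

A run \emph{diverges exponentially} if $\limsup_k\max_{v,w}\|x^v_k-x^w_k\|^{1/k}>1$, where $k$ ranges over the synchronous rounds. The running averages of the iterates are then unbounded as well.

\begin{theorem}[Impossibility]\label{thm:main}
Suppose that a method is exact and that $\load(w)<M-1$ for every node $w$. Then for every $P$ there are a periodic $P$-sparse schedule and planes $S^1,\dots,S^M\subset\R^3$ with a common point such that, with all $f^v=0$, the run from the zero state diverges exponentially.
\end{theorem}

In the next theorem, $k$ counts the iterations of node~1, and $x_k^v$ is the point from node $v$ that is used in iteration $k$.

\begin{theorem}[Rates of convergence]\label{thm:upper}
Suppose that every pair used in iteration $k$ of Algorithm~\ref{alg} was computed from some $z^v_j$ with $\max(0,k-\tau)\le j\le k$. Let $0<\mu\le1/L$ and $0<\beta\le1/(2\tau+2)$. Then $z_k$ converges and all $x_k^v$ converge to a common solution of \eqref{P}. With $\bar x^v_K=\frac1K\sum_{k<K}x_k^v$ and $\bar x_K=\frac1M\sum_v\bar x_K^v$,
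\begin{equation}\label{eq:rates}
\sum_v\|\bar x_K^v-\bar x_K\|^2\le\frac{4C_0}{\beta^2K^2},\qquad
\Big|\sum_v\big(f^v(\bar x_K^v)-f^v(x^*)\big)\Big|\le\frac{C_0}{2\beta\mu K}+\frac{2C_2\sqrt{C_0}}{\beta K},
\end{equation}
where $C_0=\sum_v\|z_0^v-x^*-\mu n^v\|^2$ and $C_2^2=\sum_v\|n^v+\nabla f^v(x^*)\|^2$. The convergence statements remain true if finitely many iterations use arbitrary pairs.
\end{theorem}

\begin{remark}[The threshold]
On $1$-sparse schedules each hop takes at most two rounds, so $\tau=4M$ works for all of them. Consider exact timing-blind methods that converge on all such schedules. The smallest possible value of $\max_v r_v$ is exactly $M-1$ on the star and on the complete graph. It lies between $M-1$ and $3(M-1)$ on every strongly connected graph.
\end{remark}

\begin{remark}[Synchronous methods]
Let $\cG$ be undirected with Laplacian $\cL$. The forward-reflected-backward method \citep{MT20}, applied to $\sum_vf^v(x^v)+\ip{p}{\cL x}$ with the constraints $x^v\in S^v$, is exact for a small step size and has $r_v=2$. Under the synchronous schedule it solves every instance of \eqref{P}. The obstruction in Theorem~\ref{thm:main} is therefore due to asynchrony.
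\end{remark}

\begin{remark}[Reacting to timing]
If all $r_v\le r$, an exact method can escape Theorem~\ref{thm:main} only if some node is observed by at least $M/(1+(\ell+1)r)$ nodes. For fixed $r$ and $\ell$, observing one's neighbors is thus not enough on large graphs of bounded degree.
\end{remark}

\begin{remark}[Initialization]\label{rem:init}
On the instance of Theorem~\ref{thm:main}, the run is an affine function of the initial state. The admissible states from which it does not diverge exponentially form an affine subspace, possibly empty, that misses $0$. Hence divergence occurs from almost every point of any linear space of admissible initial states.
\end{remark}

\section{Proof outline of Theorem \ref{thm:main}}\label{sec:outline}

Fix an exact method. From now on $A,B,C,D,E$ are the matrices of the synchronous round, and all maps on states are restricted to $\cX$.

\subsection{Primal and dual gains}
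Lemma~\ref{lem:fixed} in Appendix~\ref{app:fixed} provides weights $\omega_v\ne0$ such that $\omega_vu^v$ plays the role of the multiplier $n^v$. Put $\Omega=\diag(\omega)$. Let $m=1$ and $d=0$. Without constraints, the synchronous round is $\psi\mapsto A\psi$. If the nodes are \emph{pinned} by $S^v=\{c_v\}$, it is
\[
\psi\mapsto T\psi-Bc,\qquad T=A+BC .
\]
By exactness, $A^k$ and $T^k$ converge to projections $\Pi^A$ and $\Pi^T$. Their ranges $\cF_A$ and $\cF_T$ are the fixed spaces of $A$ and $T$. (We write $\top$ for transposes.)

A \emph{block} is either one synchronous round or a word $\sigma(J,P)$. The latter consists of one round in which exactly the nodes of $J$ are idle, followed by $P\ge\max(\ell,1)$ synchronous rounds. When blocks are concatenated, the coefficients inside a block do not depend on the other blocks. If the residuals are held at a constant $u$, a block $\sigma$ acts as $\psi\mapsto A_\sigma\psi+B_\sigma u$. If the nodes are pinned at $c$, it acts as $\psi\mapsto T_\sigma\psi-F_\sigma c$.

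We call $\sigma$ \emph{regular} if the powers of $A_\sigma$ and $T_\sigma$ converge to projections $\Pi^A_\sigma$ and $\Pi^T_\sigma$ onto $\cF_A$ and $\cF_T$. Its \emph{primal gain} $\Gamma_\sigma\in\R$ and \emph{dual gain} $N_\sigma\in\R^{M\times M}$ are defined by
\begin{equation}\label{eq:gains}
C\,\Pi^A_\sigma B_\sigma=-\Gamma_\sigma\one\omega^\top,\qquad N_\sigma=\Omega\, C\,\Pi^T_\sigma F_\sigma .
\end{equation}
Thus a unit net force moves the common estimate by $-\Gamma_\sigma$ per block, and pinning at $c$ moves the multipliers by $-N_\sigma c$ per block. Lemma~\ref{lem:gains} shows that $\Gamma_\sigma$ is well defined and that the gains $\Gamma,N$ of the synchronous round satisfy
\begin{equation}\label{eq:nondeg}
\Gamma\ne0,\qquad \rank N=M-1 .
\end{equation}

\subsection{Two identities and a rank bound}

\begin{prop}\label{prop:identities}
Let $\sigma,\sigma'$ be regular blocks whose primal and dual gains are nonzero. Suppose that one of the following conditions fails:
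\begin{enumerate}
\item[(a)] \emph{Reciprocity:} $\Gamma_\sigma N_\sigma$ and $\Gamma_{\sigma'}N_{\sigma'}$ are symmetric and positive semidefinite.
\item[(b)] \emph{Common clock:} $N_\sigma/\Gamma_\sigma=N_{\sigma'}/\Gamma_{\sigma'}$.
\end{enumerate}
Then there are a periodic concatenation of $\sigma$ and $\sigma'$ and planes in $\R^3$ with a common point such that, with all $f^v=0$, the run from the zero state diverges exponentially.
\end{prop}

\begin{prop}\label{prop:rank}
For every $J\subseteq\cV$ the block $\sigma(J,P)$ is regular for large $P$, and there is a matrix $\Delta_J$ such that, as $P\to\infty$,
\begin{equation}\label{eq:asym}
\Gamma_{\sigma(J,P)}=(P+1)\Gamma+O(1),\qquad N_{\sigma(J,P)}=(P+1)N+\Delta_J+o(1).
\end{equation}
Moreover, $\Delta_\emptyset=0$, $\Delta_\cV=-N$, and $\rank(\Delta_{J\cup\{w\}}-\Delta_J)\le\load(w)$ for all $J$ and $w$.
\end{prop}

These are proved in Appendices~\ref{app:div} and~\ref{app:rank}.

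\subsection{Establishing Theorem \ref{thm:main}}
Suppose that every $\Delta_J$ is a multiple of $N$. Add the nodes to $J$ one at a time. Since $\Delta_\emptyset\ne\Delta_\cV$, some difference $\Delta_{J\cup\{w\}}-\Delta_J$ is a nonzero multiple of $N$. By \eqref{eq:nondeg} it has rank $M-1$, which contradicts $\load(w)<M-1$.

Hence some $\Delta_J$ is not a multiple of $N$. By \eqref{eq:asym}, for all large $P$ the block $\sigma(J,P)$ is regular and has nonzero gains, and its dual gain is not a multiple of $N$. Condition (b) therefore fails for this block and the synchronous round. Proposition~\ref{prop:identities} gives the instance and the schedule. The schedule is $P$-sparse, hence also $P'$-sparse for every $P'\le P$. \qed

\section{Consequences for ASY-DAGP}\label{sec:dagp}

ASY-DAGP uses gossip matrices $W$ and $Q$ with $W\one=0$ and $\one^\top Q=0$. Node $v$ publishes $(x^v,p^v)$ and keeps buffered values $(a^{vw},b^{vw})$ of the pair from node $w$. In the form analyzed by \citet{SP24}, its iteration is
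\begin{align*}
z^v&=x^v-\textstyle\sum_wW_{vw}a^{vw}-\mu(\nabla f^v(x^v)-g^v),\qquad x^v_+=\mathrm P_{S^v}(z^v),\\
g^v_+&=g^v+\rho(\nabla f^v(x^v)-g^v)+\tfrac\rho\mu(z^v-x^v_+)+\alpha(h^v-g^v),\\
p^v_+&=p^v-\eta\textstyle\sum_wQ_{vw}b^{vw}-\eta(1-\gamma)g^v,\qquad h^v_+=\gamma h^v-\textstyle\sum_wQ_{vw}b^{vw}.
\end{align*}
A node averages the messages in a buffer, and reuses the old value if the buffer is empty. Its model permits message losses. Let the older message be lost whenever two would wait in the same buffer, which happens only after an idle round. ASY-DAGP is then timing-blind with $r_v=2$. Theorem~\ref{thm:main} and Remark~\ref{rem:init} give the following.

\begin{corollary}\label{cor:async}
Let $M\ge4$. For every graph, all gossip matrices and all parameters, either ASY-DAGP is not exact, or for every $P$ it diverges exponentially on some feasible instance and some $P$-sparse schedule. The latter holds from its prescribed initialization, for almost every choice of the $x_0^v$.
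\end{corollary}

Reciprocity gives an obstruction that needs no asynchrony. It also applies to the synchronous method DAGP \citep{SP22}. That method has no variable $p$, uses $h_+=h-Q(h-g)$, and has the admissible states $\one^\top h=0$.

\begin{corollary}\label{cor:sync}
Let $W$ and $Q$ be positive multiples of the Laplacian $\cL$ of a balanced directed graph with $\cL\ne\cL^\top$, such as a directed ring. Let $\mu,\rho,\alpha,\eta>0$ and $\gamma<1$. Then each of DAGP and ASY-DAGP either is not exact, or diverges exponentially on a feasible instance under the synchronous schedule.
\end{corollary}

\begin{proof}
Assume exactness. At a fixed point with consensus, $u^v/\mu+d^v=g^v$ and $\one^\top g=0$. Hence $\omega=\one/\mu$ by Lemma~\ref{lem:fixed}. Pin the nodes at $c$ and take the run \eqref{eq:ramp}, which is affine in $k$. Denote its slopes by dots. Since $u=\mu g-Wc$, we have $Nc=-\dot g$. The update of $g$ reads
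\[
\dot g=-\tfrac\rho\mu Wc+\alpha(h-g),
\]
so $h-g$ is constant and $\dot h=\dot g$. For DAGP, $\dot h=-Q(h-g)$. For ASY-DAGP, the updates of $p$ and $h$ give
\[
\dot p=\eta\dot h+\eta(1-\gamma)(h-g),\qquad Q\dot p=-(1-\gamma)\dot g .
\]
Eliminating $h-g$ and $\dot p$ yields $N=c_1(Q+c_2I)^{-1}QW$. Here $(c_1,c_2)=(\frac\rho\mu,\alpha)$ for DAGP and $(c_1,c_2)=\frac{1-\gamma}{\alpha+1-\gamma}(\frac\rho\mu,\frac\alpha\eta)$ for ASY-DAGP.

Thus $N$ is a positive multiple of $\varphi(\cL)$, where $\varphi(s)=s^2/(s+c_3)$ and $c_3>0$. Suppose that $N$ is symmetric. Every eigenvalue $s$ of $\cL$ has $\operatorname{Re}s\ge0$, and
\[
|s+c_3|^2\operatorname{Im}\varphi(s)=(|s|^2+2c_3\operatorname{Re}s)\operatorname{Im}s .
\]
So all eigenvalues of $\cL$ are real. The function $\varphi$ is injective on $[0,\infty)$, its derivative is positive on $(0,\infty)$, and $0$ is a simple eigenvalue of $\cL$. Hence $\cL$ is diagonalizable and has the same mutually orthogonal eigenspaces as $N$. This makes $\cL$ symmetric, a contradiction. Now apply Proposition~\ref{prop:identities}(a) with both blocks equal to the synchronous round. In this case its proof involves no other round.
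\end{proof}

The guarantees of \citet{SP22,SP24} assume that certain matrices are \emph{proper}. On the graphs of Corollary~\ref{cor:sync}, the conclusions of those guarantees fail for every exact choice of parameters. Our instances are ill-conditioned and the growth on them is slow, so the corollaries are compatible with the good behavior reported on random instances.

\section{Related works}\label{sec:related}

\textbf{Synchronous optimization algorithms:}
PG-EXTRA \citep{SLWY15} solves \eqref{P} on undirected graphs with a fixed step, and DAGP \citep{SP22} was proposed for directed graphs. Writing such methods as linear systems in feedback with their oracles follows \citet{LRP16}. Our class, with one projection per node and iteration, is modeled on the frugal splittings of \citet{Ryu20}. Lemma~\ref{lem:fixed} is a variant of the fixed-point conditions found there and in \citet{UBTG23}.

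\textbf{Asynchronous optimization algorithms:}
The convergent fixed-step methods we know each avoid one feature of our setting. \citet{TSS20} have no constraints, and \citet{Pang18} uses strong convexity. \citet{IBCH13}, \citet{PXYY16} and \citet{WYLYS18} activate nodes at random with fixed probabilities. \citet{LP22} allow delayed messages but not arbitrary speeds. The methods of \citet{WLMJ23} converge to an approximate solution. Projective splitting \citep{CE18} tolerates bounded deterministic asynchrony and has a central coordination step. Theorem~\ref{thm:main} shows that some concession of this kind is unavoidable. Theorem~\ref{thm:upper} serves to establish sharpness. It combines the operator of \citet{DY17} with a Lyapunov function of the type used by \citet{PXYY16}.

\textbf{Impossibility results:}
The closest theorem is due to \citet{MT23}, extending \citet{Ryu20}. It states that a frugal resolvent splitting of $M$ monotone operators must store at least $M-1$ vectors in total. Those vectors can be spread over a network, one per node. We show that under asynchrony a single node must send that many. Time lower bounds for asynchronous methods \citep{EHM21,Tyu26} limit the speed of convergence and do not rule it out. \citet{CHYY16} use a linear system in three unknowns to refute one algorithm, the three-block ADMM.

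Several ingredients of our proof are classical. Changing one node at a time is the hybrid argument of \citet{FLP85}. The slow spiral of a splitting method between nearly parallel subspaces is analyzed by \citet{BBNPW14}. Switching between two oscillators is a standard source of instability \citep{Lib03}, and \citet{KKKK84} showed that desynchronization can destabilize a linear iteration. \citet{Bae26} studies parametric resonance in a primal-dual method driven by time-varying problem data. In our setting the problem is fixed and only the speeds vary.

\section{Conclusion}
With private constraints and merely convex objectives, an exact fixed-step method that ignores timing and tolerates asynchrony must have a node that sends $M-1$ vectors per iteration. No choice of step size or memory avoids this, and one coordinator is enough. The theorem does not cover vanishing step sizes, nonlinear adaptation, or methods that spread timing information through the whole network, such as synchronizers and push-sum weights. We leave open whether it extends to several projections per iteration.

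\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Mathematical notation}
Superscripts $v,w$ refer to nodes and the subscript $k$ to time. A symbol without its node index is the stack over all nodes. Norms and inner products are Euclidean, $e_v$ is the $v$th unit vector and $\one$ is the all-ones vector. The normal cone of $S$ is $\partial I_S$.

We use two standard facts. First, if the powers of a matrix $H$ converge to $\Pi$, then $\Pi H=H\Pi=\Pi$, the range of $I-H$ is $\ker\Pi$, and $H$ has spectral radius less than one on $\ker\Pi$. Second, the spectral projection for the eigenvalues inside a contour depends analytically on the matrix as long as no eigenvalue lies on the contour \citep[Chapter~II]{Kato76}.

\section{Analysis of fixed points}\label{app:fixed}

Let $m=1$. Call $(x,u,d)\in(\R^M)^3$ a \emph{stall} if some sequence $\psi_k\in\cX$ satisfies
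\[
\psi_{k+1}=A\psi_k+Bu+Ed,\qquad C\psi_k+Dd=x+u\qquad(k\ge0).
\]
Call it a \emph{rest point} if the sequence can be taken constant. Stalls and rest points form linear spaces.

\begin{lemma}\label{lem:fixed}
There is $\omega\in\R^M$ with nonzero entries such that the stalls and the rest points are both exactly the triples with
\begin{equation}\label{eq:rest}
x\in\R\one,\qquad\omega^\top u+\one^\top d=0 .
\end{equation}
\end{lemma}

\begin{proof}
A stall with $u=0$ is a run on the instance with slopes $d$ and all $S^v=[-R,R]$, where $R>\max_v|x^v|$. By exactness, all $x^v$ equal one solution. This solution is interior, so
\begin{equation}\label{eq:free}
(x,0,d)\text{ is a stall}\quad\Longrightarrow\quad x\in\R\one\ \text{ and }\ \one^\top d=0 .
\end{equation}
Now let $S^v=\{0\}$ for one node $v$, and let all other sets be $\R$. For every $d$, the limit of a run gives a rest point $(0,te_v,d)$. Write $t_v$ for such a value of $t$ when $d=e_v$. By \eqref{eq:free}, $t_v\ne0$. Put $\omega_v=-1/t_v$. For general $d$, subtracting $(t/t_v)(0,t_ve_v,e_v)$ and using \eqref{eq:free} gives $t=t_v\one^\top d$. In particular, $(0,0,d)$ is a rest point whenever $\one^\top d=0$.

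With $S^1=\{1\}$, the other sets equal to $\R$ and $d=0$, we obtain a rest point $(\one,te_1,0)$. The same subtraction gives $t=0$. The rest points found so far span the space \eqref{eq:rest}.

Conversely, let $(x,u,d)$ be a stall. Subtract the rest point $(0,u,-\Omega u)$ and apply \eqref{eq:free} to obtain \eqref{eq:rest}.
\end{proof}

Let $\psi^\circ$ be a state that realizes the rest point $(\one,0,0)$. By consistency, every round fixes $\psi^\circ$ and produces $q=\one$ and $u=0$. Hence in any dimension, translating all sets by a vector $x^\circ$ and adding $\psi^\circ(x^\circ)^\top$ to the state maps runs with $f^v=0$ to runs. We call this \emph{translation invariance}.

Since the powers of $A$ and $T$ converge, there are matrices $\Phi_A,\Phi_T$ with columns in $\cX$ such that $A\Phi_A+B=\Phi_A+\Pi^AB$ and $T\Phi_T-B=\Phi_T-\Pi^TB$. Therefore
\begin{equation}\label{eq:ramp}
\psi_k=(\Phi_A+k\,\Pi^AB)u\qquad\text{and}\qquad\psi_k=(\Phi_T-k\,\Pi^TB)c
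\end{equation}
are synchronous trajectories, with constant residual $u$ and with the nodes pinned at $c$, respectively.

\begin{lemma}\label{lem:gains}
For every regular block, $\Gamma_\sigma$ is well defined by \eqref{eq:gains}, $N_\sigma\one=0$ and $\one^\top N_\sigma=0$. The synchronous gains satisfy \eqref{eq:nondeg}.
\end{lemma}

\begin{proof}
If $\psi\in\cF_A$, then $(C\psi,0,0)$ is a rest point, so $C\psi\in\R\one$. If $\omega^\top u=0$, then by consistency a state $\psi$ of the rest point $(0,u,0)$ satisfies $A_\sigma\psi+B_\sigma u=\psi$. Applying $\Pi_\sigma^A$ gives $\Pi^A_\sigma B_\sigma u=0$. Hence $C\Pi^A_\sigma B_\sigma$ is a multiple of $\one\omega^\top$.

Similarly, $T_\sigma\psi^\circ-F_\sigma\one=\psi^\circ$ gives $N_\sigma\one=0$. If $\psi\in\cF_T$, then $(0,C\psi,0)$ is a rest point, so
\begin{equation}\label{eq:sumzero}
\one^\top\Omega C\psi=0\qquad(\psi\in\cF_T).
\end{equation}
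This gives $\one^\top N_\sigma=0$.

If $\Gamma=0$, then $C\psi_k$ is constant along the first trajectory in \eqref{eq:ramp}. This yields a stall with $d=0$ and arbitrary $u$, contrary to Lemma~\ref{lem:fixed}. If $Nc=0$, then $C\psi_k$ is constant along the second trajectory. This yields a stall with $x=c$, so $c\in\R\one$. Hence $\rank N=M-1$.
\end{proof}

\section{Divergence analysis}\label{app:div}

We prove Proposition~\ref{prop:identities}. Let $Y\in\R^{M\times2}$ have rows $y_v^\top$ and columns $Y_1,Y_2$. For small $\theta>0$, take $f^v=0$ and
\[
S^v=\{x\in\R^3:\ip{a_v}{x}=0\},\qquad a_v=(1,\theta y_v).
\]

\subsection*{Step one: finding the slow dynamics}
The residuals are $u^v=a_v\ip{a_v}{q^v}/\|a_v\|^2$. So a block $\sigma$ acts on the three columns $(\psi_0,\psi_1,\psi_2)$ of the state by a linear map $H_\sigma(\theta)$ that is analytic in $\theta$. At $\theta=0$ it equals $T_\sigma\oplus A_\sigma\oplus A_\sigma$. Its powers then converge to the projection $\Pi_\sigma=\Pi^T_\sigma\oplus\Pi^A_\sigma\oplus\Pi^A_\sigma$ onto
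\[
\cF=\cF_T\times\cF_A\times\cF_A .
\]
For $\Psi\in\cF$, define $\lambda\in\R^M$ and $\xi\in\R^2$ by $\lambda=\Omega C\psi_0$ and $C\psi_i=\xi_i\one$ for $i=1,2$.

Run one block from $\Psi\in\cF$. By consistency, $q^v=(\lambda_v/\omega_v,\xi)+O(\theta)$ in every round of the block. Therefore the first coordinate of $x^v$ is $-\theta y_v^\top\xi+O(\theta^2)$, and the last two coordinates of $u^v$ are $\theta y_v\lambda_v/\omega_v+O(\theta^2)$. To first order, the first column is thus pinned at $c=-\theta Y\xi$, and the other two columns are driven by constant residuals. This means that
\[
H_\sigma'(0)\Psi=\Big(F_\sigma Y\xi,\ \ B_\sigma\Omega^{-1}\diag(Y_1)\lambda,\ \ B_\sigma\Omega^{-1}\diag(Y_2)\lambda\Big).
\]
Put $G_\sigma=\Pi_\sigma H_\sigma'(0)\Pi_\sigma$ and $\zeta=Y^\top\lambda$. By \eqref{eq:gains}, along the flow $e^{tG_\sigma}$ on $\cF$ we have $\dot\lambda=N_\sigma Y\xi$ and $\dot\xi=-\Gamma_\sigma Y^\top\lambda$. Hence
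\begin{equation}\label{eq:slow}
\dot\xi=-\Gamma_\sigma\zeta,\qquad\dot\zeta=Y^\top N_\sigma Y\xi .
\end{equation}

\subsection*{Step two: making the slow dynamics grow}
We choose $Y$, a vector $\xi^\circ$ and a periodic switching rule such that the solution of \eqref{eq:slow} from $(\xi,\zeta)=(\xi^\circ,0)$ grows exponentially. Precisely, its value $\xi_{(j)}$ after $j$ periods will satisfy $\limsup_j\|\xi_{(j)}\|^{1/j}>1$.

Suppose first that (a) fails, say for $Z=\Gamma_\sigma N_\sigma$. We use only $\sigma$, with period $1$. Then $\ddot\xi=-Y^\top ZY\xi$ and $\dot\xi(0)=0$.

\emph{Case 1: $y^\top Zy<0$ for some $y$.} Take $Y=(y,0)$ and $\xi^\circ=(1,0)$. Then $\xi_1(t)=\cosh\big(t\sqrt{-y^\top Zy}\big)$.

\emph{Case 2: the symmetric part of $Z$ is positive semidefinite, but $Z\ne Z^\top$.} Choose a two-dimensional subspace on which the bilinear form $Z-Z^\top$ is nonzero. Let the columns of $Y$ be a basis of it that diagonalizes the symmetric part. Then
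\[
Y^\top ZY=\begin{pmatrix}s_1&\kappa\\-\kappa&s_2\end{pmatrix},\qquad s_1,s_2\ge0,\quad\kappa\ne0 .
\]
Scaling the two columns by reciprocal factors preserves $\kappa$ and can make $|s_1-s_2|<2|\kappa|$. The eigenvalues are then not real. We have $\xi(t)=\cos\big(t\sqrt{Y^\top ZY}\big)\xi^\circ$, and the spectral radius of this matrix grows exponentially in $t$. So one of the two unit vectors is a suitable $\xi^\circ$.

\emph{Case 3: (a) holds and (b) fails.} The matrices $N_\sigma/\Gamma_\sigma$ and $N_{\sigma'}/\Gamma_{\sigma'}$ are distinct, nonzero, symmetric and positive semidefinite. For a generic $y$, their quadratic forms take distinct positive values $\kappa_\sigma^2$ and $\kappa_{\sigma'}^2$, say with $\kappa_\sigma>\kappa_{\sigma'}>0$. Take $Y=(y,0)$ and $\xi^\circ=(1,0)$. Under $\sigma$,
\[
\dot\xi_1=-\Gamma_\sigma\zeta_1,\qquad\dot\zeta_1=\Gamma_\sigma\kappa_\sigma^2\xi_1,
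\]
and likewise under $\sigma'$. Follow $\sigma$ for time $t=\pi/(2|\Gamma_\sigma|\kappa_\sigma)$ and then $\sigma'$ for time $t'=\pi/(2|\Gamma_{\sigma'}|\kappa_{\sigma'})$. These two quarter turns act on $(\xi_1,\zeta_1)$ as
\[
(\xi_1,0)\ \longmapsto\ (0,\pm\kappa_\sigma\xi_1)\ \longmapsto\ \Big(\pm\frac{\kappa_\sigma}{\kappa_{\sigma'}}\,\xi_1,\,0\Big).
\]
Each period multiplies $|\xi_1|$ by $\kappa_\sigma/\kappa_{\sigma'}>1$.

By Lemma~\ref{lem:gains}, the dual gains annihilate $\one$ on both sides. So in Cases 1 and 3 the vectors $\one,y$ are linearly independent, and in Case 2 the vectors $\one,Y_1,Y_2$ are linearly independent.

\subsection*{Step three: returning to the algorithm}
In Case 3, let one period of the schedule consist of $\lfloor t/\theta\rfloor$ copies of $\sigma$ followed by $\lfloor t'/\theta\rfloor$ copies of $\sigma'$. In Cases 1 and 2, take $t=1$ and $t'=0$. Let $H(\theta)$ be the map of one period. The projection $\Pi_{\sigma'}$ is the identity on $\cF$, so Lemma~\ref{lem:avg} gives
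\[
H(\theta)\longrightarrow H_0=e^{t'G_{\sigma'}}e^{tG_\sigma}\Pi_\sigma\qquad(\theta\downarrow0).
\]
Start from $\Psi^\circ=(0,\xi_1^\circ\psi^\circ,\xi_2^\circ\psi^\circ)\in\cF$, for which $\xi=\xi^\circ$ and $\zeta=0$. Let $O(\theta)$ map the state at the start of a period to the point $x^1$ in the first synchronous round of that period. This round is the first or the second one, so $O(\theta)$ is continuous at $0$. By consistency, $O(0)\Psi=(0,\xi)$ for $\Psi\in\cF$. Thus $O(0)H_0^j\Psi^\circ=(0,\xi_{(j)})$. Step two and Lemma~\ref{lem:persist} show that, for a sufficiently small fixed $\theta>0$, the norm of $x^1$ grows exponentially along a subsequence of synchronous rounds.

In Case 2 the vectors $a_v$ span $\R^3$. In Cases 1 and 3 they span the first two coordinates, and the third coordinate of the run is identically zero. Since $\ip{a_v}{x^1}=\ip{a_v}{x^1-x^v}$, in all cases $\|x^1\|$ is at most a constant times $\max_v\|x^1-x^v\|$. So the run diverges exponentially. Translation by $-(0,\xi^\circ)$ turns it into a run from the zero state with the same differences $x^v-x^w$. \qed

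\section{The effect of one idle round}\label{app:rank}

We prove Proposition~\ref{prop:rank}. Throughout, $m=1$ and $d=0$. Let $\pi$ be the word consisting of the round in which $J$ is idle and the next $\ell$ synchronous rounds. After $\pi$, all coefficients are again those of the synchronous round. Write $\sigma=\sigma(J,P)$.

\subsection*{Step one: computing the gains}
We have $T_\sigma=T^{P-\ell}T_\pi$, and by consistency $T_\pi$ is the identity on $\cF_T$. So $T_\sigma$ is the identity on $\cF_T$, and the map it induces on $\cX/\cF_T$ tends to zero as $P\to\infty$. For large $P$ its powers therefore converge to a projection $\Pi^T_\sigma$ onto $\cF_T$. Moreover, $T_\sigma$ tends to $\Pi^TT_\pi$, which is itself a projection onto $\cF_T$. By continuity of spectral projections, $\Pi^T_\sigma\to\Pi^TT_\pi$. The same argument applies to $A_\sigma$, so $\sigma$ is regular.

Define $Z_J$ by
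\[
T_\pi\Phi_T-F_\pi=\Phi_T-(\ell+1)\Pi^TB-Z_J .
\]
Thus $-Z_Jc$ is the displacement from the pinned trajectory \eqref{eq:ramp} caused by $\pi$. After $P-\ell$ further rounds,
\[
T_\sigma\Phi_T-F_\sigma=\Phi_T-(P+1)\Pi^TB-T^{P-\ell}Z_J .
\]
Apply $\Pi^T_\sigma$ and use $\Pi_\sigma^TT_\sigma=\Pi_\sigma^T$ to get
\[
\Pi^T_\sigma F_\sigma=(P+1)\Pi^TB+\Pi_\sigma^TT^{P-\ell}Z_J .
\]
The last term tends to $\Pi^TT_\pi\Pi^TZ_J=\Pi^TZ_J$. This proves the second formula in \eqref{eq:asym}, with
\[
\Delta_J=\Omega\,C\,\Pi^TZ_J .
\]
The same computation with $\Phi_A$ proves the first formula.

Clearly $Z_\emptyset=0$. A round in which all nodes are idle changes neither the state nor any later coefficient. Hence $Z_\cV=-\Pi^TB$ and $\Delta_\cV=-N$.

\subsection*{Step two: bounding the rank}
Pin the nodes at $c$ and compare two runs from $\Phi_Tc$. In round $0$ the idle set is $J$ in the first run and $J\cup\{w\}$ in the second. All later rounds are synchronous. Let $\delta$ denote the first run minus the second; every such difference is linear in $c$. Then $\delta\psi_{\ell+1}=(Z_{J\cup\{w\}}-Z_J)c$, and therefore
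\begin{equation}\label{eq:limit}
(\Delta_{J\cup\{w\}}-\Delta_J)\,c=\Omega\lim_{k\to\infty}\delta u_k .
\end{equation}

Write $\cU=\cU^w$ and $r=r(\cU)$. Let $o_k\in\R^r$ be the values published in $\cU$ and read outside $\cU$ in round $k$. Nodes outside $\cU$ have the same coefficients and the same projections $x^v=c_v$ in both runs. Their differences therefore obey a linear system with zero initial state, whose only input is $\delta o_k$. Also $\delta o_0=0$.

Restrict $c$ to the subspace on which $\delta o_1=\dots=\delta o_\ell=0$. It has codimension at most $\ell r$. On this subspace, the outside system is still in the zero state at the start of round $\ell+1$, and from then on it is time-invariant. So, as formal power series in $s$,
\[
\sum_{k\ge0}\delta u^{\rm out}_{\ell+1+k}\,s^k=\mathcal T(s)\sum_{k\ge0}\delta o_{\ell+1+k}\,s^k,
\]
where $\mathcal T(s)$ has $r$ columns and does not depend on $c$.

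Take any $r+1$ vectors $c$ from the subspace, and use the corresponding left-hand sides as the columns of a matrix $U(s)$. This matrix factors through $r$ dimensions, so all its minors of order $r+1$ vanish. Since $\delta u_k$ converges, $U(s)$ converges for $|s|<1$. By Abel's theorem, the columns of $(1-s)U(s)$ tend to the vectors $\lim_k\delta u_k^{\rm out}$ as $s\uparrow1$. These $r+1$ limits are therefore linearly dependent.

Thus on our subspace, the coordinates of \eqref{eq:limit} outside $\cU$ range over a space of dimension at most $r$. By \eqref{eq:sumzero}, the $M$ coordinates of \eqref{eq:limit} sum to zero, so those inside $\cU$ add at most $|\cU|-1$ dimensions. Removing the restriction on $c$ adds at most $\ell r$ more. The total is $\load(w)$. \qed

\section{Convergence analysis of Algorithm \ref{alg}}

We prove Theorem~\ref{thm:upper}. For a stacked $z$, let $x=x(z)$ and $t$ be given by line~1 of the algorithm. Let $\bar t$ be the stack of $M$ copies of $\frac1M\sum_vt^v$, and put $\mathcal R(z)=x-\bar t$. The algorithm reads
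\[
z_{k+1}=z_k+s_k,\qquad s_k=-\beta\,\mathcal R(\hat z_k),
\]
where each $\hat z_k^v$ is one of $z^v_k,\dots,z^v_{k-\tau}$. Fix a solution of \eqref{eq:kkt}. Write $x^*$ also for the stack of its copies, let $n^*$ be the stack of the $n^v$, and put $z^*=x^*+\mu n^*$ and $f(x)=\sum_vf^v(x^v)$. The function
\[
\phi(x)=f(x)-f(x^*)-\ip{\nabla f(x^*)+n^*}{x-x^*}
\]
is convex, and it is nonnegative on $\prod_vS^v$.

\subsection*{Step one: an inequality for the operator}
Let $n=(z-x)/\mu$ and $g=\nabla f(x)-\nabla f(x^*)$. Then
\[
\mathcal R=(t-\bar t)+\mu(n+\nabla f(x)),\qquad z-z^*=\mathcal R+(\bar t-x^*)+\mu(n-n^*).
\]
The blocks of $t-\bar t$ sum to zero, and so do those of $n^*+\nabla f(x^*)$. Both are therefore orthogonal to $\bar t-x^*$. Using $\bar t=x-\mathcal R$, we obtain
\[
\ip{\mathcal R}{z-z^*}=\|\mathcal R\|^2+\mu\ip{n-n^*}{x-x^*}+\mu\ip{g}{x-x^*}-\mu\ip{g}{\mathcal R}.
\]
The projection gives $\ip{n}{x-x^*}\ge0$. Convexity and smoothness give
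\[
\ip{g}{x-x^*}\ge f(x)-f(x^*)-\ip{\nabla f(x^*)}{x-x^*}+\tfrac1{2L}\|g\|^2 .
\]
Finally, $\ip{g}{\mathcal R}\le\frac1{2L}\|g\|^2+\frac L2\|\mathcal R\|^2$. Since $\mu L\le1$, these bounds combine to
\begin{equation}\label{eq:coco}
\ip{\mathcal R(z)}{z-z^*}\ge\tfrac12\|\mathcal R(z)\|^2+\mu\,\phi(x(z)).
\end{equation}

\subsection*{Step two: absorbing the delays}
Put $s_k=0$ for $k<0$. We have $\|z_k-\hat z_k\|\le\sum_{j=1}^\tau\|s_{k-j}\|$, and so
\[
2\ip{s_k}{z_k-\hat z_k}\le\tau\|s_k\|^2+\sum_{j=1}^\tau\|s_{k-j}\|^2 .
\]
Define $V_k=\|z_k-z^*\|^2+\sum_{j=1}^\tau(\tau+1-j)\|s_{k-j}\|^2$. Expanding $\|z_k+s_k-z^*\|^2$ and using \eqref{eq:coco} at $\hat z_k$ gives
\begin{equation}\label{eq:lyap}
V_{k+1}\le V_k-\big(\tfrac1\beta-1-2\tau\big)\|s_k\|^2-2\beta\mu\,\phi(x_k)\le V_k-\|s_k\|^2-2\beta\mu\,\phi(x_k).
\end{equation}
Hence $s_k\to0$ and $\|z_k-z^*\|$ converges. By continuity, every cluster point of $z_k$ is a zero of $\mathcal R$. At such a zero all $x^v$ coincide and $\sum_v(n^v+\nabla f^v(x^v))=0$. So a cluster point may be taken as $z^*$, and the whole sequence converges to it. This argument needs \eqref{eq:lyap} only for large $k$, so it also covers finitely many arbitrary pairs.

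\subsection*{Step three: providing the rates}
Summing \eqref{eq:lyap} gives $\|z_K-z^*\|^2\le C_0$. With Jensen's inequality it also gives $0\le\phi(\bar x)\le C_0/(2\beta\mu K)$, where $\bar x$ is the stack of the $\bar x_K^v$. Let $\tilde t=\frac1K\sum_{k<K}\bar t_k$, whose blocks are all equal. Then
\[
\|\bar x-\tilde t\|=\frac{\|z_0-z_K\|}{\beta K}\le\frac{2\sqrt{C_0}}{\beta K},\qquad
f(\bar x)-f(x^*)=\phi(\bar x)+\ip{\nabla f(x^*)+n^*}{\bar x-\tilde t}.
\]
Both bounds in \eqref{eq:rates} follow. \qed

\section*{Lemmas}

\begin{lemma}[Averaging]\label{lem:avg}
Let the matrix $H(\theta)$ be analytic at $0$, and suppose that $H(0)^k\to\Pi$. Then for every $t>0$,
\[
H(\theta)^{\lfloor t/\theta\rfloor}\longrightarrow e^{t\,\Pi H'(0)\Pi}\,\Pi\qquad(\theta\downarrow0).
\]
\end{lemma}

\begin{proof}
Let $\Pi(\theta)$ be the spectral projection of $H(\theta)$ for the eigenvalues near $1$. It is analytic and $\Pi(0)=\Pi$. The other eigenvalues stay strictly inside a fixed circle of radius less than one. By the Cauchy integral over this circle, $H(\theta)^k(I-\Pi(\theta))\to0$ uniformly for small $\theta$. Since $(H(0)-I)\Pi=\Pi(H(0)-I)=0$,
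\[
X(\theta):=\Pi(\theta)(H(\theta)-I)\Pi(\theta)=\theta\,\Pi H'(0)\Pi+O(\theta^2).
\]
Now $H(\theta)^k\Pi(\theta)=(I+X(\theta))^k\Pi(\theta)$, and the claim follows with $k=\lfloor t/\theta\rfloor$.
\end{proof}

\begin{lemma}[Persistence of growth]\label{lem:persist}
Suppose that $H(\theta)\to H_0$ and $O(\theta)\to O_0$ as $\theta\downarrow0$, and that $\limsup_j\|O_0H_0^j\Psi\|^{1/j}>1$. Then $\limsup_j\|O(\theta)H(\theta)^j\Psi\|^{1/j}>1$ for all small $\theta$.
\end{lemma}

\begin{proof}
Choose $R>1$ smaller than the given limit superior, such that $H_0$ has no eigenvalue of modulus $R$. Let $\Pi_+(\theta)$ be the spectral projection of $H(\theta)$ for the eigenvalues of modulus greater than $R$. It converges to the corresponding projection $\Pi_+$ of $H_0$. By the choice of $R$, we have $O_0H_0^i\Pi_+\Psi\ne0$ for some $i$. Hence $O(\theta)H(\theta)^i\Pi_+(\theta)\Psi\ne0$ for small $\theta$. The sequence $j\mapsto O(\theta)H(\theta)^j\Pi_+(\theta)\Psi$ is then a nonzero sum of polynomials times exponentials, all with bases of modulus greater than $R$. So the limit superior of its $j$th root norm exceeds $R$. The remaining part of $O(\theta)H(\theta)^j\Psi$ is bounded by a constant times $R^j$.
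\end{proof}

\end{document}
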